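# A SHORT PROOF OF CHUBANOV'S THEOREM ON THE SIMPLEX METHOD WITH VERIFICATION ORACLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a finite set of integer vectors be given by a feasibility oracle, an oracle which verifies optimality, and a bound on the distances between its points. Chubanov proved that, given a vertex of the convex hull and a linear function uniquely minimized there, one can optimize any integer linear function by following a short path in the 1-skeleton. If the set consists of the integer points of a polytope, the work is polynomial in the bound on the length of the path and in the input size. We give a short proof of this theorem. We perturb a parametric objective function by powers of a small number $\varepsilon$, and observe that the parameter value at which the current vertex ceases to be optimal has the coordinates of the next edge direction as its digits in base $\varepsilon$. The uniqueness of these digits shows that the move is along an edge, and a single binary search computes them.

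**Key words:** linear programming, simplex method, verification oracle, continued fractions.

## 1. Introduction and statement of the theorem

Let $S\subset\mathbb{Z}^n$ be finite, let $P$ be its convex hull, and let $V\subseteq S$ be the vertex set of $P$. For $c\in\mathbb{Z}^n$, consider the problem

$$\min\{c^Tx : x\in S\}. \tag{1.1}$$

We say that $x\in S$ *minimizes* a vector $y$ if $y^Tx\le y^Ts$ for all $s\in S$. As in Chubanov [6], an algorithm learns about $S$ through two kinds of queries:

- A *feasibility test* tells whether a given vector lies in $S$.
- A *verification* tells whether a given $x\in S$ minimizes a given $y\in\mathbb{Q}^n$. A negative answer comes with no further information.

The algorithm also knows an integer $\Delta$ with $\|s-s'\|_\infty\le\Delta$ for all $s,s'\in S$. Enlarging it if necessary, we take $\Delta\ge2$. The *elementary operations* are those of [6]: arithmetic, comparison, fractional part, greatest common divisor, and least common multiple.

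A *simplex method* is an algorithm which moves along edges of $P$ from a given vertex to an optimal one. The *length* of its path is the number of moves, that is, the number of visits to vertices after the start.

The purpose of this paper is to give a short proof of the main theorem of [6], which we state with explicit bounds.

**Theorem 1.1.** *Let a vertex $x^0$ of $P$ and vectors $c^0,\dots,c^k$, $k\ge1$, be given such that $x^0$ is the unique minimizer of $c^0$, $c^k=c$, and all differences $c^t-c^{t-1}$ are integer vectors. Put*

$$L=\sum_{t=1}^k\bigl|\{(c^t-c^{t-1})^Tx : x\in V\}\bigr|-k,\qquad M=\Delta\Bigl(1+\sum_{t=0}^k\|c^t\|_1\Bigr). \tag{1.2}$$

*There is a simplex method which solves (1.1) along a path from $x^0$ of length at most $L$, using $O(k+Ln\log M)$ verifications.*

*If $S$ is the set of integer vectors of a polytope, the method needs $O(L\log\Delta)$ feasibility tests and $O(kn+Ln^2\log M)$ elementary operations. For arbitrary $S$, it needs at most $L\Delta$ feasibility tests and $O(Ln\Delta)$ further elementary operations.*

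Theorem 1.1 of [6] has $S$ in place of $V$ in (1.2), which can only increase $L$. In the case of a polytope it asserts bounds polynomial in that quantity, $n$, $\log\Delta$, and the binary sizes of the $c^t$. So it is contained in the statement above.

**Corollary 1.1.** *Let a vertex $x^0$ be given together with an integer vector $c^0$ whose unique minimizer is $x^0$. If the $i$th coordinate takes $u_i$ values on $V$, then a simplex method solves (1.1) along a path of length at most $\sum_{i=1}^n u_i-n$.*

*Proof.* Apply Theorem 1.1 with $k=n$, where $c^t$ takes its first $t$ components from $c$ and the others from $c^0$. Then $c^t-c^{t-1}$ is a multiple of the $t$th unit vector, so it takes at most $u_t$ values on $V$. ■

For $S\subseteq\{0,1\}^n$ one can take $c^0=\mathbf{1}-2x^0$, and the length is at most $n$.

The corollary is an algorithmic counterpart of the diameter bounds of Naddef [11] and of Kleinschmidt and Onn [10]. For binary problems, Schulz [14] had shown earlier that verification and optimization are polynomially equivalent. For polytopes given by inequalities, short paths were constructed by Del Pia and Michini [7], by Black, De Loera, Kafer, and Sanità [3], and by Black [1]. The last two papers also bound the length of a path by counting the values of a linear function, but they do not work with verifications. The path in Corollary 1.1 need not be monotone with respect to $c$, and by a recent construction of Black [2] it cannot be made monotone in general.

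The only earlier proof of the theorem known to us is the one in [6], and we keep its outline. The objective function moves along the polygonal line through $c^0,\dots,c^k$, translated by a small vector, and the current vertex follows it. This is the parametric or shadow vertex method of Gass and Saaty [8] and Borgwardt [4]. We also take from [6] the counting of moves, the use of binary search with continued fractions, and the search along an edge by feasibility tests.

Most of the work in [6] goes into showing that each change of vertex is along an edge and finding that edge. The polygonal line is first put in general position with respect to the normal fan of $P$. A facet of the current normal cone is then probed with $n-1$ auxiliary segments, and its normal is obtained from a linear system. If the probes miss the facet, a tolerance is halved, and the number of halvings is bounded through an estimate of the distance between polyhedra.

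We replace all of this by one equation, (3.2) below. If the translation is $(\varepsilon,\dots,\varepsilon^n)$, then the parameter value at which the current vertex ceases to be optimal already encodes the edge. The tools involved are classical. Perturbation by powers of $\varepsilon$ goes back to Charnes [5], and rounding by continued fractions is standard in oracle algorithms [9]. The idea that an optimal value can reveal a solution is also known; compare the reduction of optimization to evaluation by Orlin, Punnen, and Schulz [12]. Our contribution is to apply this idea to the breakpoint, where it yields both the existence of the edge and its direction.

## 2. Notation and expansions with fractional digits

All vectors $c^t$ are integer, because $c^k$ and the differences are. By the choice of $M$, for every difference $g$ of two points of $S$,

$$g_i,\quad (c^t)^Tg,\quad (c^t-c^{t-1})^Tg\quad\text{are integers of absolute value at most } M. \tag{2.1}$$

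Put

$$\varepsilon=\frac1{4M^3},\qquad p=(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)^T.$$

The only property of $\varepsilon$ needed for correctness is

$$M(\varepsilon+\varepsilon^2+\cdots)=\frac{M}{4M^3-1}<\frac1{2M^2}. \tag{2.2}$$

A *digit* is a quotient of two integers of absolute value at most $M$. An *expansion* of a number $\beta$ is a representation

$$\beta=r_0+r_1\varepsilon+\dots+r_n\varepsilon^n$$

in which $r_0,\dots,r_n$ are digits.

We use one textbook fact about continued fractions, which is also used in [6]; see [13, Chapter 6].

**Proposition 2.1.** *For a given rational $\alpha$, at most one rational $r$ with denominator at most $M$ satisfies $|\alpha-r|<1/(2M^2)$. If it exists, the continued fraction method finds it, in lowest terms, in $O(\log M)$ elementary operations.*

**Lemma 2.1.** *If $\beta$ has an expansion, then its digits can be computed in $O(n\log M)$ elementary operations from any rational $\mu$ with $|\mu-\beta|\le\varepsilon^{n+1}$. In particular, no number has two different expansions.*

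*Proof.* Put $\alpha_0=\mu$ and $\alpha_{i+1}=(\alpha_i-r_i)/\varepsilon$. Then, for $i=0,\dots,n$,

$$\alpha_i-r_i=r_{i+1}\varepsilon+\dots+r_n\varepsilon^{n-i}+(\mu-\beta)\varepsilon^{-i}.$$

The last term is at most $\varepsilon^{n-i+1}$ in absolute value, so $|\alpha_i-r_i|<1/(2M^2)$ by (2.2). Hence Proposition 2.1 recovers $r_i$ from $\alpha_i$, and this in turn gives $\alpha_{i+1}$. The computation depends only on $\mu$, so the choice $\mu=\beta$ proves uniqueness. ■

## 3. Procedure for reading an edge from a breakpoint

Fix $t\in\{1,\dots,k\}$ and write

$$a=c^{t-1},\qquad d=c^t-c^{t-1},\qquad y(\theta)=a+p+\theta d.$$

Thus $y(0)=c^{t-1}+p$ and $y(1)=c^t+p$. The following procedure performs one move.

**Procedure 3.1.**

**Input:** A vertex $x$ and a rational $\lambda\in[0,1]$ such that $x$ minimizes $y(\lambda)$ but not $y(1)$.
**Output:** A vertex $x'$ and a rational $\lambda'$.

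1. Starting from $[\lambda,1]$, halve the interval until its length is at most $\varepsilon^{n+1}$. Keep the right half if $x$ minimizes $y(\theta)$ at the midpoint $\theta$, and the left half otherwise. Let $\mu$ be the final left endpoint.
2. Compute digits $r_0,\dots,r_n$ from $\mu$ as in Lemma 2.1. Set $\lambda':=\sum_{i=0}^n r_i\varepsilon^i$ and $r:=(r_1,\dots,r_n)^T$.
3. Let $\ell$ be the least common multiple of the denominators of $r_1,\dots,r_n$. Set $x':=x+j\ell r$, where $j\in\{1,\dots,\Delta\}$ is largest such that this point lies in $S$.

**Lemma 3.1.** *Procedure 3.1 returns $\lambda'\in[\lambda,1)$ and a vertex $x'$ adjacent to $x$ such that $x'$ minimizes $y(\lambda')$ and $d^Tx'<d^Tx$.*

*Proof.* The vertex $x$ minimizes $y(\theta)$ if and only if $y(\theta)^T(s-x)\ge0$ for all $s\in S$. These finitely many inequalities are linear in $\theta$. All of them hold at $\lambda$, and not all hold at $1$. So their solutions in $[\lambda,1]$ form an interval $[\lambda,\beta]$ with $\beta<1$, and one of them with negative slope is tight at $\beta$. That is, some $s^*\in S$ minimizes $y(\beta)$ and has $d^T(s^*-x)<0$. Step 1 keeps $\beta$ in the current interval, so $|\mu-\beta|\le\varepsilon^{n+1}$.

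Let $F$ be the face of $P$ on which $y(\beta)$ is minimal. It contains $x$ and $s^*$. Take any $s\in F\cap S$ other than $x$, and put $g=s-x$ and $q=-d^Tg$. The equation $y(\beta)^Tg=0$ reads

$$q\beta=a^Tg+g_1\varepsilon+\dots+g_n\varepsilon^n. \tag{3.1}$$

By (2.1), the right-hand side is an expansion. It has a nonzero digit, so by Lemma 2.1 it is not an expansion of $0$. Hence $q\ne0$, and

$$\beta=\frac{a^Tg}{q}+\frac{g_1}{q}\,\varepsilon+\dots+\frac{g_n}{q}\,\varepsilon^n. \tag{3.2}$$

By (2.1) this is again an expansion, so Step 2 finds exactly these digits:

$$\lambda'=\beta,\qquad r=g/q.$$

In particular, $d^Tr=-1$ and $y(\beta)^Tr=0$.

Since $r$ does not depend on $s$, all of $F\cap S$ lies on the line $x+\mathbb{R}r$. Therefore $F$ is an edge, and the vertex $x$ is one of its endpoints. Since $q>0$ for $s=s^*$, the other endpoint is $x+mr$ for some $m>0$. It minimizes $y(\lambda')$, and $d^T(x+mr)=d^Tx-m<d^Tx$.

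It remains to see that Step 3 returns this endpoint. The vector $mr$ is integer, hence so is the number $m=-d^T(mr)$, and therefore $\ell$ divides $m$. Also $m/\ell\le\Delta$, because $\ell r$ is a nonzero integer vector and $\|mr\|_\infty\le\Delta$. Finally, $y(\beta)^Tr=0$ shows that every point of $S$ on the line belongs to $F$, so none lies beyond $x+mr$. Thus $j=m/\ell$. ■

For example, let $S=\{(0,0),(2,3)\}$, $x=(0,0)$, $a=(1,0)$, and $d=(0,-1)$. The breakpoint is $\beta=\frac23+\frac23\varepsilon+\varepsilon^2$. Its digits give $r=(\frac23,1)$ and $\ell r=(2,3)$.

## 4. The simplex method

**Algorithm 4.1.**

**Input:** $x^0$ and $c^0,\dots,c^k$ as in Theorem 1.1.
**Output:** An optimal vertex for (1.1).

$x:=x^0$;
**for** $t=1,\dots,k$:
&emsp;&emsp;$\lambda:=0$;
&emsp;&emsp;**while** $x$ does not minimize $c^t+p$:
&emsp;&emsp;&emsp;&emsp;Replace $(x,\lambda)$ by the output $(x',\lambda')$ of Procedure 3.1 for this $t$;
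Return $x$.

*Proof of Theorem 1.1.* For $s,s'\in S$ we have $|p^T(s-s')|<1$ by (2.1) and (2.2). Each $c^t$ takes integer values on $S$, so every minimizer of $c^t+p$ minimizes $c^t$. In particular, the only possible minimizer of $c^0+p$ is $x^0$.

Suppose that round $t$ of the for-loop starts at a vertex minimizing $c^{t-1}+p=y(0)$, as round $1$ does. By Lemma 3.1, throughout the round $x$ is a vertex minimizing $y(\lambda)$, so every call to Procedure 3.1 has a valid input. Each call moves along an edge and strictly decreases $(c^t-c^{t-1})^Tx$. Hence the round ends, after at most

$$\bigl|\{(c^t-c^{t-1})^Tx : x\in V\}\bigr|-1$$

moves, at a vertex minimizing $c^t+p$. By induction, the algorithm makes at most $L$ moves and returns a minimizer of $c+p$, which is optimal for (1.1).

Outside Procedure 3.1, the algorithm uses at most $k+L$ verifications and $O((k+L)n)$ elementary operations. In one call to the procedure, Step 1 makes $O(n\log M)$ verifications, and Step 2 takes $O(n\log M)$ operations. Step 3 makes at most $\Delta$ feasibility tests. If $S$ is the set of integer vectors of a polytope, then by convexity the feasible values of $j$ form an initial segment of $\{1,\dots,\Delta\}$, and binary search needs only $O(\log\Delta)$ tests. Computing $\ell r$ and forming each query take $O(n)$ operations. Summing over at most $L$ calls and using $\Delta\le M$ gives the stated bounds. ■

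## 5. Conclusions

We have proved Chubanov's theorem using only the definition of a face of a polytope and rounding by continued fractions. Each edge direction is read from one number, which is located with $O(n\log M)$ verifications. As in [6], the total running time depends on $L$ and is in general only pseudopolynomial. We do not address the question, raised there, of whether a polynomial bound is possible.

## References

[1] Black, A.E. Small shadows of lattice polytopes. *Proceedings of the 2023 ACM-SIAM Symposium on Discrete Algorithms*, 1669-1679 (2023)

[2] Black, A.E. Monotone diameters of lattice polytopes. arXiv:2609.08647 (2026)

[3] Black, A.E., De Loera, J.A., Kafer, S., and Sanità, L. On the simplex method for 0/1-polytopes. *Math. Oper. Res.* **50**, 1398-1420 (2025)

[4] Borgwardt, K.-H. The Simplex Method: A Probabilistic Analysis. Springer, Berlin (1987)

[5] Charnes, A. Optimality and degeneracy in linear programming. *Econometrica* **20**, 160-170 (1952)

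[6] Chubanov, S. A generalized simplex method for integer problems given by verification oracles. *SIAM J. Optim.* **31**, 686-701 (2021)

[7] Del Pia, A., and Michini, C. Short simplex paths in lattice polytopes. *Discrete Comput. Geom.* **67**, 503-524 (2022)

[8] Gass, S., and Saaty, T. The computational algorithm for the parametric objective function. *Naval Res. Logist. Quart.* **2**, 39-45 (1955)

[9] Grötschel, M., Lovász, L., and Schrijver, A. Geometric Algorithms and Combinatorial Optimization. 2nd edition, Springer, Berlin (1993)

[10] Kleinschmidt, P., and Onn, S. On the diameter of convex polytopes. *Discrete Math.* **102**, 75-77 (1992)

[11] Naddef, D. The Hirsch conjecture is true for (0,1)-polytopes. *Math. Program.* **45**, 109-110 (1989)

[12] Orlin, J.B., Punnen, A.P., and Schulz, A.S. Integer programming: Optimization and evaluation are equivalent. *Lecture Notes in Computer Science* **5664**, 519-529 (2009)

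[13] Schrijver, A. Theory of Linear and Integer Programming. Wiley (1986)

[14] Schulz, A.S. On the relative complexity of 15 problems related to 0/1-integer programming. In: Cook, W.J., Lovász, L., and Vygen, J. (eds.), Research Trends in Combinatorial Optimization, Springer, Berlin, 399-428 (2009)
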